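# Self-Certifying Contraction Metrics for Reinforcement Learning: A Sharp Conditioning Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction-aware reinforcement learning (CARL) uses one Riemannian metric twice: the metric defines the tracking reward, and it is trained to certify that the resulting policy contracts. We ask when one metric can do both exactly. Consider an underactuated control-affine system that admits a control contraction metric, with sampling period $h$ and discount factor $\gamma$. Under a Lie-bracket coupling condition, we prove that the smallest condition number of a metric that locally certifies its own optimal policy has order
$$1+\frac{h}{(1-\gamma+h)^2}.$$
The lower bound covers all state-dependent metrics and moving references, and an explicit metric attains it. For set-point regulation we prove three further results. A fixed metric certifies its optimal policy up to the threshold $\gamma=1-(\theta^\star+o(1))\sqrt h$, with $\theta^\star$ explicit. Below the critical conditioning, exact alternation between metric and policy fails after a number of rounds whose order we determine. Finally, whenever a metric does certify its optimal policy, that policy improves on one-step greedy control near the set point by at most $n$ stage costs, where $n$ is the state dimension.

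## I. Introduction

A tracking controller should have both a stability certificate and a small cumulative error. Control contraction metrics (CCMs) [1], [2] supply the certificate, and reinforcement learning (RL) targets the cumulative error. Cho, Tsukamoto, and Tran [3] combine the two in CARL. Their algorithm optimizes a policy for the reward $1/(1+\|\delta x\|_M^2)$, retrains $M$ so that this policy contracts in $M$, and repeats. It also restricts the condition number of $M$, which governs the certified overshoot.

The analysis in [3] fixes a metric in which *some* policy contracts and proves that the optimal policy converges. However, training asks for more: the optimal policy must contract in the same metric that rewards it. We call such a metric *self-certifying*. These metrics are the exact fixed points of the training loop, and [3] does not determine whether they exist at practical discount factors.

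In this paper, we determine how well conditioned they can be. On the subspace where the control cannot immediately reduce the error, a CCM provides a decay of order $h$ per step. A far-sighted policy leaves this subspace, accepting an actuated error now to reduce an unactuated error later. The relative cost of that move does not shrink with $h$, so it overwhelms the decay. Making actuated errors expensive prevents the move, and we show that no other choice of metric does better by more than a constant factor.

### A. Contributions

1. We find the optimal condition number of a self-certifying metric up to constants, uniformly in $h$ and $\gamma$ (Theorem 1). For a class of systems with constant CCMs, the same order gives contraction between all pairs of states in an arbitrarily large tube (Theorem 2).
2. We find the discount threshold of a given CCM at a set point, including its leading constant (Corollary 2). It tends to $1$ as $h\to0$, whereas the sufficient threshold in [3] tends to $0$.
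3. We show that exact joint training can neither converge nor cycle below the critical conditioning (Theorem 3), and that its fixed points are nearly myopic (Theorem 4).

### B. Organization

Section II discusses earlier work, and Section III fixes the setting. Section IV states the conditioning law, and Section V gives its consequences for training. Section VI solves the double integrator, and Section VII concludes. Appendix A contains the proofs.

### C. Notation

| Symbol | Description |
|---|---|
| $n,\ m,\ p=n-m$ | State, control, and unactuated dimensions |
| $h,\ \gamma,\ \lambda$ | Sampling period, discount factor, and target rate $\lambda>0$ |
| $\epsilon=1-\gamma+h$ | Inverse effective horizon, in steps |
| $\chi=h/\epsilon^2$ | Critical conditioning scale |
| $\kappa=\overline m/\underline m$ | Condition number of a metric |
| $e=x-x_k^*$ | Tracking error |

We write $|v|_S^2=v^\top Sv$, and use $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. All results concern $0<h\le h_0$ and $0<\gamma<1$. The positive constants $h_0,c,C$ depend only on the system data, $\lambda$, and the data in the assumptions. They do not depend on $h$, $\gamma$, or the metric being tested, and $c,C$ may change between lines.

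## II. Related Works

### A. Learning Policies with Certificates

Sun et al. [4] train a metric and a controller jointly, without a long-term objective. Zinage et al. [5] add a learned contraction certificate to RL with a task reward. In CARL [3], the learned metric itself defines the tracking reward, which creates the fixed-point question studied here.

The closest result is [3, Theorem 2]. It gives global monotone decay of the metric error when $\gamma<e^{2\tilde\lambda h}-1$, where $\tilde\lambda$ is smaller than the rate of the CCM. That range has length $O(h)$, and no converse is given.

### B. Stability of Optimal Policies

Stability under discounting is studied in [6], [7], and rewards built from control Lyapunov functions are analyzed in [8], [9]. In particular, Olkin et al. [9] prove local exponential stability with an overshoot factor. These works build their certificates from the *value function*. They do not decide whether the function placed in the reward is itself a certificate.

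With a control penalty, the parametric Riccati equation of [10] gives linear examples whose state weight is a Lyapunov matrix for the optimal loop. CARL's reward has no control penalty, so it belongs to cheap control [11].

We use several classical ideas: the reduction to unactuated coordinates [12], linear-quadratic approximation [13], the performance difference identity [14], and the rescaling of a metric along a distribution [15, Ch. 9]. To our knowledge, the conditioning law and its consequences are new.

## III. Preliminaries

### A. Dynamical System

We use the Euler discretization employed for training in [3]:
$$x_{k+1}=x_k+h\big(f(x_k)+B(x_k)u_k\big),\qquad u_k\in\mathcal U.\tag{1}$$
Here $f$ and $B$ are smooth on $\mathbb R^n$, $B$ has rank $m$ with $1\le m<n$, and $\mathcal U\subset\mathbb R^m$ is compact. Let $A(x,u)=\partial_x(f+Bu)$. A dot denotes differentiation along $f+Bu$.

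A *reference* is a solution $(x_k^*,u_k^*)_{k\ge0}$ of (1) in a fixed compact set $\mathcal X\times\mathcal U_0$, with $\mathcal U_0\subset\operatorname{int}\mathcal U$ and $|u_{k+1}^*-u_k^*|\le\ell h$ for a fixed $\ell$. A constant reference is a *set point*. Policies know the reference and may depend on $(k,x)$.

Let the columns of $B_\perp$ be an orthonormal basis of $\ker B^\top$, and define
$$\nu(x,u)=\big\|B_\perp^\top(AB-\dot B)(B^\top B)^{-1/2}\big\|.$$
Up to sign, the columns of $AB-\dot B$ are the Lie brackets of $f+Bu$ with the columns of $B$.

**Assumption 1** *(Coupling).* The reference satisfies $\liminf_{T\to\infty}T^{-1}\sum_{k<T}\nu(x_k^*,u_k^*)\ge\nu_0>0$.

This says that actuated errors influence unactuated ones. The Car, PVTOL, Neural-lander, and Quadrotor models of [3] all have $\nu\ge1$ at every state.

### B. Contraction Metrics

A *metric* is a continuous symmetric matrix field on $\mathbb R^n$ with $0\prec\underline mI\preceq M(x)\preceq\overline mI$. The contraction condition for a policy $\pi$ is
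$$\dot M+2\operatorname{sym}\big(M(A+B\,\partial_x\pi)\big)+2\lambda M\preceq0.\tag{2}$$
Our constructions need only the restriction of (2) to $\ker B^\top M$, with some slack in the rate.

**Assumption 2** *(Existence of a CCM).* There are a $C^2$ metric $M^c$ and $\lambda_c>\lambda$ such that, on $\mathcal X\times\mathcal U_0$,
$$B^\top M^cv=0\ \Longrightarrow\ v^\top\big(\dot M^c+A^\top M^c+M^cA+2\lambda_cM^c\big)v\le0.$$

### C. Reinforcement Learning

Let $E_k(x)$ be either $e^\top M(x)e$, as implemented in [3], or the squared geodesic distance from $x$ to $x_k^*$, as in its analysis. With $M_k=M(x_k^*)$, both satisfy
$$\underline m|e|^2\le E_k(x)\le\overline m|e|^2,\qquad E_k(x)=e^\top M_ke+o(|e|^2),\tag{3}$$
uniformly in $k$. Maximizing the discounted reward $1/(1+E_k)$ amounts to minimizing
$$V_k^\pi(x)=\sum_{j\ge0}\gamma^j\phi\big(E_{k+j}(x_{k+j})\big),\qquad\phi(E)=\frac E{1+E}.$$
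A policy is *$M$-optimal* if it attains the minimum $V_k^\star(x)$ from every $(k,x)$. Such policies exist because $\mathcal U$ is compact.

We say that $M$ *certifies* $\pi$ if, for some $r>0$, the closed-loop successor $x^+$ satisfies
$$E_{k+1}(x^+)\le e^{-2\lambda h}E_k(x)\qquad\text{for all }k\text{ and }|x-x_k^*|<r.\tag{4}$$
This is the local form of the inequality in [3, Assumption 1]. The metric is *self-certifying* if it certifies an $M$-optimal policy.

## IV. Main Result: The Conditioning of Self-Certifying Metrics

For $\sigma\ge0$, we stiffen a CCM in the actuated directions by setting
$$M^\sigma=M^c+\sigma M^cB(B^\top M^cB)^{-1}B^\top M^c.\tag{5}$$
Then $M^c\preceq M^\sigma\preceq(1+\sigma)M^c$.

**Theorem 1** *(Conditioning Law).*

(a) *Under Assumption 1, every self-certifying metric has $\kappa\ge c\chi$.*

(b) *Under Assumption 2, $M^\sigma$ is self-certifying for every reference whenever $1+\sigma\ge C\chi$.*

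*Under both assumptions, the infimum $\kappa^\star$ of the condition numbers of self-certifying metrics therefore satisfies*
$$c\left(1+\frac h{(1-\gamma+h)^2}\right)\le\kappa^\star\le C\left(1+\frac h{(1-\gamma+h)^2}\right).$$

Part (a) uses only (3), so it also covers metrics that depend on time or on the reference. At a fixed physical horizon, $\gamma=e^{-\rho h}$, the theorem gives $\kappa^\star\asymp1/h$. The best overshoot bound $\sqrt\kappa$ that a self-certifying metric provides thus diverges as sampling becomes faster.

The obstruction also applies to (2), which is the inequality penalized in CARL's metric loss.

**Corollary 1** *(Differential Certificate).* *Consider a set point $x^*$ satisfying Assumption 1. If $M$ is $C^1$, and a stationary $M$-optimal policy is differentiable and satisfies (2) at $x^*$, then $\kappa\ge c\chi$.*

For a given CCM, we can locate the transition exactly. At a set point, put
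$$Z=B(B^\top B)^{-1/2},\quad y=B_\perp^\top e,\quad z=Z^\top e,\quad H=B_\perp^\top AB_\perp,\quad G=B_\perp^\top AZ.$$
Completing the square defines $S\succ0$, $N\succ0$, and $L$ by
$$e^\top M(x^*)e=|y|_S^2+|z+Ly|_N^2.\tag{6}$$

**Corollary 2** *(Exact Discount Threshold).* *Consider a set point, and let Assumptions 1 and 2 hold. With the blocks of $M^c$, define*
$$\Xi=-2\operatorname{sym}\big(S(H-GL)\big)-2\lambda S\succ0,\qquad\theta^\star=\big\|N^{-1/2}G^\top S\,\Xi^{-1/2}\big\|>0.$$
*For each $\delta>0$ and all sufficiently small $h$, the metric $M^c$ is self-certifying if $1-\gamma\ge(\theta^\star+\delta)\sqrt h$. It is not self-certifying if $1-\gamma\le(\theta^\star-\delta)\sqrt h$.*

The radius in (4) may depend on $h$ and $\gamma$. With more structure, we can prescribe it and obtain contraction between any two states.

**Theorem 2** *(Incremental Contraction on Large Tubes).* *Suppose that $B$ is constant, $\mathcal U=\mathbb R^m$, and $B_\perp^\top f$ has bounded first and second derivatives. Suppose Assumption 2 holds on all of $\mathbb R^n$ with a constant $M^c$. For every $r>0$ there are $c_r,C_r>0$ such that the following holds for*
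$$M=c_r\epsilon M^\sigma,\qquad\sigma=C_r(1+\chi).$$
*At each state within distance $r$ of $x_k^*$, the optimal control exists and is unique. The optimal successors of any two such states satisfy*
$$|x^+-\tilde x^+|_M\le e^{-\lambda h}|x-\tilde x|_M.$$

The scalar $c_r\epsilon$ keeps the reward from saturating and does not affect the condition number.

## V. Theoretical Results: Consequences for Joint Training

Throughout this section, the reference is a set point.

### A. Failure of Exact Alternation

A *run of $T$ rounds with budget $\kappa$* consists of metrics $M^{(0)},\dots,M^{(T)}$ of condition number at most $\kappa$, together with $M^{(i)}$-optimal policies $\pi^{(i)}$. We require that $M^{(0)}$ certify some policy and that $M^{(i+1)}$ certify $\pi^{(i)}$. This is CARL's loop with both updates solved exactly, using any rule to choose among valid certificates.

**Theorem 3** *(Lifetime of Exact Training).* *Let Assumption 1 hold and let $\kappa\le c\chi$. In any run, the closed-loop Jacobian of $\pi^{(i)}$ at $x^*$ has exactly $p$ nonzero eigenvalues, with product $e^{-h\alpha_i}$ for some $\alpha_i\ge0$. Moreover,*
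$$\alpha_{i+1}\ge\alpha_i+\frac{c\,h}{\epsilon\kappa}(1+\alpha_i)^2,\qquad T\le C\,\frac{\kappa\epsilon}h.$$
*Conversely, under Assumption 2, every budget $\kappa\ge C$ admits a run with $T\ge c\kappa\epsilon/h$.*

The number $\alpha_i$ is the total decay rate of the nonzero closed-loop modes. Each round therefore makes the policy more aggressive, until no metric within the budget can certify it. At a fixed physical horizon, this takes $O(\kappa)$ rounds, however small $h$ is.

### B. Near-Myopia at Fixed Points

A *greedy* policy minimizes $E(x^+)$ at each step. Let $V^g$ be its cost.

**Theorem 4** *(Value of Planning).* *If $M$ is self-certifying, then for all $x$ in a neighborhood of $x^*$,*
$$V^g(x)-V^\star(x)\le\min\big\{\,nE(x),\ \ Ch\sqrt\kappa\;V^g(x)\,\big\}.$$

For any family of self-certifying metrics with $\kappa=o(h^{-2})$, including optimally conditioned ones, the local relative benefit of planning thus vanishes as $h\to0$.

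## VI. Example: Double Integrator

Consider $\dot y=z$, $\dot z=u$, regulated to the origin, with $\gamma=e^{-\rho h}$ and $\rho>0$.

**Proposition 1** *(Exact Leading Constant).*
$$\lim_{h\to0}h\kappa^\star=\min_{L>\lambda}\frac{(1+L^2)^2}{2(L-\lambda)(2L+\rho)^2}.$$

For the rate $\lambda=0.5$ used in [3] and small $\rho$, the minimum is about $0.52$. The leading term then reaches the budget $\kappa=100$ of [3] at $h\approx5$ ms. The hardware loops in [3] are slower, and we do not claim that those experiments were in the infeasible regime.

## VII. Conclusions

Using one metric as both reward and certificate requires a condition number of order $1+h/(1-\gamma+h)^2$, and the stiffened metric (5) attains this order. At a set point, a sufficiently smaller budget makes exact training fail. When a fixed point exists and $\kappa=o(h^{-2})$, greedy control is locally almost as good as RL.

Our results concern exact optimization with a known reference and no control penalty. Apart from Theorem 2, they are local, and they do not limit what RL can gain far from the reference. Future work includes extending Section V to moving references and quantifying how a control penalty changes the law.

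## Appendix A: Omitted Proofs

We first reduce the linearized problem. Put $A_k=A(x_k^*,u_k^*)$, $B_k=B(x_k^*)$, and $B_{-1}=B_0$. The linearized dynamics are $e^+=(I+hA_k)e+hB_kv$, with $v=u-u_k^*$ unconstrained.

Complete $Z_k=B_{k-1}(B_{k-1}^\top B_{k-1})^{-1/2}$ to an orthogonal matrix $[U_k,Z_k]$, and set $y=U_k^\top e$ and $z=Z_k^\top e$. The ranges of consecutive $B_k$ differ by angles $O(h)$. By polar decomposition, we may choose the $U_k$ so that $U_{k+1}^\top U_k=I+O(h^2)$. Then
$$y^+=y+h(H_ky+G_kz),\qquad z^+\text{ is free},\qquad\|[H_k,G_k]\|\le a,\tag{7}$$
for a constant $a\ge1$. Since $U_{k+1}^\top B_k=0$, for $k\ge1$ we have
$$U_{k+1}^\top(I+hA_k)B_{k-1}=hU_{k+1}^\top(A_kB_k-\dot B_k)+O(h^2).$$
Hence $\|G_k\|=\nu(x_k^*,u_k^*)+O(h)$. At a set point we take $U_k=B_\perp$ and drop the index $k$.

Decompose $M_k$ as in (6), and put $w=z+L_ky$. Then $y^+=F_ky+hG_kw$, where $F_k=I+h(H_k-G_kL_k)$. In the *normalized coordinates* $\bar y=S_k^{1/2}y$ and $\bar w=N_k^{1/2}w$, the metric is Euclidean, and
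$$\bar y^+=\bar F_k\bar y+\bar G_k\bar w,\qquad\bar F_k=S_{k+1}^{1/2}F_kS_k^{-1/2},\qquad\bar G_k=hS_{k+1}^{1/2}G_kN_k^{-1/2}.$$
These two matrices are unchanged when $M$ is multiplied by a constant. Let $q=\sup_k\|[\bar F_k,\bar G_k]\|$.

Suppose $q\le1$, and consider the discounted linear-quadratic problem with stage cost $e^\top M_ke$. The feedback $w^+=0$ has finite cost. Standard dynamic programming gives the optimal value
$$\hat V_k(e)=e^\top M_ke+\gamma|\bar y^+|_{\bar P_{k+1}}^2=|\bar y|_{\bar P_k}^2+|\bar w+\bar K_k\bar y|_{I+X_k}^2,\tag{8}$$
where $I\preceq\bar P_k\preceq I/(1-\gamma q^2)$ and
$$\begin{aligned}X_k&=\gamma\bar G_k^\top\bar P_{k+1}\bar G_k,\qquad\bar K_k=\gamma(I+X_k)^{-1}\bar G_k^\top\bar P_{k+1}\bar F_k,\\ \bar Q_k&:=\bar P_k-I=\bar F_k^\top\big((\gamma\bar P_{k+1})^{-1}+\bar G_k\bar G_k^\top\big)^{-1}\bar F_k.\end{aligned}\tag{9}$$
In particular, $\|\bar P_k\|\le C/\epsilon$ if $q\le e^{-\lambda h/2}$. When $F_k$ is invertible, put $D_k=\bar F_k^{-1}\bar G_k$. Then (9) gives
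$$\bar K_k=D_k^\top\bar Q_k,\qquad D_k^\top\bar Q_kD_k=(I+X_k)^{-1}X_k.\tag{10}$$
The optimal linear closed loop is $(\bar y,\bar w)\mapsto(\bar y^+,-\bar K_{k+1}\bar y^+)$. Its norm is
$$\varrho_k=\big\|(I+\bar K_{k+1}^\top\bar K_{k+1})^{1/2}[\bar F_k,\bar G_k]\big\|.\tag{11}$$

**Lemma 1** *(Linearization).* *If $M$ certifies some policy, then $q\le e^{-\lambda h}$. If $q<1$, then $V_k^\star=\hat V_k+o(|e|^2)$, and every $M$-optimal closed loop equals the optimal linear one up to $o(|e|)$, uniformly in $k$. Consequently, $\sup_k\varrho_k\le e^{-\lambda h}$ is necessary for self-certification, and strict inequality is sufficient.*

*Proof of Lemma 1:* Here $h,\gamma,M$ are fixed, and estimates as $e\to0$ are uniform in $k$. Since $B$ has full column rank, any nonlinear step with $e^+=O(|e|)$ uses $v=O(|e|)$. Conversely, any $v=O(|e|)$ is admissible for small $e$. In both cases, the nonlinear and linearized successors differ by $O(|e|^2)$. Letting $e\to0$ in (4) proves the first claim.

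Let $q<1$. The linear feedback $w^+=0$ does not increase $E_k$ near the reference, so $\phi(E_k)\le V_k^\star\le E_k/(1-\gamma)$ there. In particular, optimal steps have $e^+=O(|e|)$.

Let $\overline\omega$ be the upper limit of $\sup_kV_k^\star/\hat V_k$ as $e\to0$, and $\underline\omega$ the lower limit of $\inf_kV_k^\star/\hat V_k$. Both are finite and positive. Put $b=e^\top M_ke/\hat V_k(e)\in[1-\gamma,1]$. Inserting each problem's optimal control into the other's Bellman equation gives
$$b+\underline\omega(1-b)-o(1)\le V_k^\star/\hat V_k\le b+\overline\omega(1-b)+o(1).$$
If $\overline\omega>1$, this yields $\overline\omega\le1-\gamma+\gamma\overline\omega$, a contradiction. Likewise $\underline\omega\ge1$. Hence $V_k^\star=\hat V_k+o(|e|^2)$.

The linearized successor $\hat e^+$ of a nonlinear optimal step now satisfies
$$\hat V_k(e)=e^\top M_ke+\gamma\hat V_{k+1}(\hat e^+)+o(|e|^2).$$
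By (8), this means $\bar w^++\bar K_{k+1}\bar y^+=o(|e|)$. The last claim follows from (3) and (11). ∎

For a bounded sequence, let $\langle\cdot\rangle$ be the limit of its Cesàro averages along a fixed free ultrafilter. This mean is linear and positive, so it obeys the Cauchy–Schwarz inequality. It vanishes on the successive differences of any bounded sequence. Define
$$g_k=\|G_k[L_k,I]\|,\qquad\mu_k=-\log\det F_k,\qquad\xi_k=\operatorname{tr}X_k,\qquad t_k=\|\bar Q_k^{-1}\|.$$

**Lemma 2** *(Riccati Estimates).* *Suppose $q\le e^{-\lambda h/2}$ and $\kappa\le c_0\chi$, where $c_0$ is a sufficiently small constant. Then these quantities are well defined, $X_k\preceq I$, $t_k\le1$, and*
$$g_k\le a\sqrt\kappa,\qquad|\mu_k|\le Ch(1+g_k)\le C\sqrt h,\qquad\xi_k\ge\frac{c\,h^2g_k^2}{\epsilon\kappa},\tag{12}$$
$$\langle t\rangle\le C\big(\epsilon+\langle|\mu|\rangle+\langle\xi\rangle\big),\tag{13}$$
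$$\xi_k\le2t_k\|\bar K_k\|_F^2,\qquad\|D_k\|_F^2\le t_k\xi_k.\tag{14}$$

*Proof of Lemma 2:* Scale so that $I\preceq M_k\preceq\kappa I$. Since $h\le\epsilon$, we have $\kappa h\le\kappa\epsilon\le c_0$, and hence $\gamma\ge1/2$. Writing $M_k$ in the coordinates $(y,z)$, we obtain from (6)
$$I+L_k^\top L_k\preceq S_k\preceq\kappa I,\qquad I\succeq N_k^{-1}=[L_k,I]M_k^{-1}[L_k,I]^\top\succeq\frac{[L_k,I][L_k,I]^\top}\kappa.$$
Thus $g_k\le a\sqrt\kappa$ and $\|F_k-I\|\le h(a+g_k)\le2a\sqrt h$. This gives $\det F_k>0$ and the bound on $\mu_k$. Also $\|\bar G_k\|^2\le a^2h^2\kappa$, so $\|X_k\|\le Ch^2\kappa/\epsilon\le Cc_0\le1$.

Let $P_k=S_k^{1/2}\bar P_kS_k^{1/2}$ and $\beta=1/(1-\gamma+2ah)\ge1/(2a\epsilon)$. By (7), $|y^+|^2\ge|y|^2-2ah|e|^2$. Therefore
$$\beta|y|^2\le|e|^2+\gamma\beta|y^+|^2.$$
Summing with discount weights along an optimal linear trajectory gives $P_k\succeq\beta I$. For small $c_0$ we have $\beta\ge2\kappa$, so $\bar P_k\succeq2I$ and $t_k\le1$. Moreover,
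$$\xi_k=\gamma h^2\operatorname{tr}(P_{k+1}G_kN_k^{-1}G_k^\top)\ge\gamma\beta h^2g_k^2/\kappa.$$
This proves (12).

Taking determinants in (9) gives
$$\frac{t_k}2\le\log\det(I+\bar Q_k^{-1})=\log\frac{\det P_k}{\det P_{k+1}}-p\log\gamma+2\mu_k+\log\det(I+X_k).$$
Averaging removes the first term on the right and proves (13).

Finally, (10) and $X_k\preceq I$ give $\xi_k/2\le\operatorname{tr}(D_k^\top\bar Q_kD_k)\le\xi_k$. Since $\bar Q_k\succeq I/t_k$ and $\|\bar K_k\|_F^2=\operatorname{tr}(D_k^\top\bar Q_k^2D_k)$, we obtain (14). ∎

*Proof of Theorem 1(a):* We may assume $\kappa\le c_0\chi$, so both lemmas apply. Assumption 1 gives $\langle g\rangle\ge\nu_0/2$. Put $j_k=\log\det(I+\bar K_k^\top\bar K_k)$. From $\varrho_k\le1$ we obtain
$$\bar F_k^\top(I+\bar K_{k+1}^\top\bar K_{k+1})\bar F_k\preceq I.$$
Taking determinants gives $j_{k+1}\le2\mu_k+\log\det S_k-\log\det S_{k+1}$. By (12),
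$$\langle j\rangle\le Ch\langle g\rangle.\tag{15}$$
On the other hand, (14) gives
$$j_k\ge\log(1+\|\bar K_k\|_F^2)\ge\frac{\|\bar K_k\|_F^2}{1+\|\bar K_k\|_F^2}\ge\frac{\xi_k}{\xi_k+2t_k}.\tag{16}$$
Since $\xi_k+2t_k\le m+2$, it follows that $\langle\xi\rangle\le Ch\langle g\rangle$. Then (13) gives
$$\langle\xi+2t\rangle\le C(\epsilon+h\langle g\rangle)\le C\epsilon\langle g\rangle.$$
Combining (12), (15), (16), and Cauchy–Schwarz,
$$\frac{c\,h^2\langle g\rangle^2}{\epsilon\kappa}\le\big\langle\sqrt\xi\,\big\rangle^2\le\langle j\rangle\,\langle\xi+2t\rangle\le Ch\epsilon\langle g\rangle^2.$$
The factor $\langle g\rangle^2$, which depends on the metric, cancels. This leaves $\kappa\ge ch/\epsilon^2$. ∎

*Proof of Theorem 1(b):* Let $|\cdot|_k$ be the norm of $M^c(x_k^*)$, and let $\Pi_k$ be the orthogonal projection onto $\operatorname{im}B_k$ in that norm. Then $e^\top M_k^\sigma e=|e|_k^2+\sigma|\Pi_ke|_k^2$.

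The range of $B_{k-1}$ is within angle $O(h)$ of that of $B_k$. Each $e$ therefore decomposes uniquely as $\eta+b$, with $\eta\in\ker\Pi_k$ and $b\in\operatorname{im}B_{k-1}$. Here $\eta$ depends only on $y=U_k^\top e$, and
$$|\eta^\top M^c(x_k^*)b|\le Ch|\eta|_k|b|_k,\qquad|\Pi_kb|_k\ge|b|_k/2.$$
The first inequality gives $|e|_k\ge(1-Ch^2)|\eta|_k$. The number $|y|_{S_k}^2$ is the minimum of $e^\top M_k^\sigma e$ over $b$. Hence, uniformly in $\sigma$,
$$N_k\succeq c(1+\sigma)I,\qquad(1-Ch^2)|\eta|_k\le|y|_{S_k}\le|\eta|_k\le(1+Ch^2)|e|_k.\tag{17}$$
In particular, $S_k\preceq CI$.

The minimizing $b$ is the one with $w=0$. It satisfies $|\eta+b|_k\le|\eta|_k$, and hence $|b|_k\le Ch|\eta|_k$. By (7),
$$F_ky=U_{k+1}^\top(I+hA_k)\eta+O(h^2|\eta|).$$
Assumption 2 and Taylor expansion give $|(I+hA_k)\eta|_{k+1}\le(1-\lambda_ch+Ch^2)|\eta|_k$. Applying (17) at times $k$ and $k+1$, we find
$$\|\bar F_k\|\le1-\lambda_ch+Ch^2,\qquad\|\bar G_k\|^2\le\frac{Ch^2}{1+\sigma}.$$
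Thus $q\le e^{-\lambda h}$, and (9) gives $\|\bar K_k\|^2\le C\|\bar G_k\|^2/\epsilon^2$. Consequently,
$$\sup_k\varrho_k^2\le\Big(1+\frac{Ch\chi}{1+\sigma}\Big)(1-2\lambda_ch+Ch^2).$$
Since $\lambda_c>\lambda$, this is less than $e^{-2\lambda h}$ when $(1+\sigma)/\chi$ is large enough and $h$ is small. Lemma 1 completes the proof. ∎

*Proof of Corollary 1:* Assume $\kappa\le c_0\chi$, and let $\Phi$ be the closed-loop Jacobian at $x^*$ in normalized coordinates. An optimal policy fixes $x^*$, so $\dot M=0$ there. Thus (2) reads $\operatorname{sym}(I-\Phi)\succeq\lambda hI$. Its upper-left block gives $\operatorname{sym}(I-\bar F)\succeq\lambda hI$.

By (7), $\|[\bar F-I,\bar G]\|^2\le a^2h^2\kappa\le a^2c_0h$. For small $c_0$ this gives $q^2\le1-\lambda h$, so both lemmas apply. In particular,
$$I-\Phi=\begin{bmatrix}I-\bar F&-\bar G\\ \bar K\bar F&I+\bar K\bar G\end{bmatrix}.$$
In a positive semidefinite block matrix, the squared Frobenius norm of the off-diagonal block is at most the product of the traces of the diagonal blocks. Since $\|\bar K\bar G\|\le C\|\bar G\|^2/\epsilon\le C$, we get
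$$\|\bar K\bar F-\bar G^\top\|_F^2\le C\operatorname{tr}(I-F)\le Chg.$$
As $\|\bar F^{-1}\|\le2$ and $\|\bar G\|^2\le Ch$, it follows that $j\le\|\bar K\|_F^2\le Chg$. This is (15), and the rest of the proof of Theorem 1(a) applies unchanged. ∎

*Proof of Corollary 2:* Assumption 2 gives $\Xi\succeq2(\lambda_c-\lambda)S$. By Theorem 1 with $\sigma=0$, we need only consider $1-\gamma=\theta\sqrt h$ with $\theta$ in a fixed compact subset of $(0,\infty)$.

Here $\bar F=I+O(h)$, $\bar G=O(h)$, and $\bar P=O(h^{-1/2})$. Equation (9) gives $(1-\gamma)\bar P=I+O(\sqrt h)$, and then $\bar K=\bar G^\top/(1-\gamma)+O(h)$. By (11), $\varrho^2$ is the largest eigenvalue of
$$e^{-2\lambda h}I+hS^{-1/2}\big(\theta^{-2}SGN^{-1}G^\top S-\Xi\big)S^{-1/2}+O(h^{3/2}).$$
The matrix in parentheses is negative definite for $\theta>\theta^\star$ and has a positive eigenvalue for $\theta<\theta^\star$. Lemma 1 gives both claims. ∎

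*Proof of Theorem 2:* Constants in this proof may depend on $r$, and we take the initial time to be $0$. Use $M^c$-orthonormal linear error coordinates $(y,w)$, with $w$ along $\operatorname{im}B$. Put $s=1+\sigma$ and $\tau=c_r\epsilon$. Then
$$E_k=\tau(|y_k|^2+s|w_k|^2),\qquad y_{k+1}=y_k+h\psi_k(y_k,w_k),$$
and $w_1,w_2,\dots$ are free. The maps $\psi_k$ vanish at $0$ and have uniformly bounded first and second derivatives. Assumption 2 gives
$$\|I+h\partial_y\psi_k\|\le\vartheta:=1-\lambda_ch+Ch^2.$$
Let $\Delta$ denote the difference of two trajectories, and take suprema over $k\ge1$. Then
$$\|\Delta y\|_\infty\le|\Delta y_1|+C\|\Delta w\|_\infty.\tag{18}$$

*Existence.* Let $W_k(y)$ be the optimal cost from time $k$ with $w_k$ free. It is continuous, being an infimum of uniformly Lipschitz functions. The choice $w\equiv0$ gives
$$W_k(y)\le\min\{\phi(\tau|y|^2)/(1-\gamma),\ C\tau|y|^2/\epsilon\}.$$
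Choose $c_r$ so that $W_1(y_1)\le1/2$ for every initial state in the tube. Where $W_k\le1/2$, the Bellman minimum is attained, because the stage cost tends to $1$ as $|w|\to\infty$. At a minimizer, as in the proof of [3, Theorem 1],
$$\gamma W_{k+1}(y_{k+1})=W_k(y_k)-\phi(E_k)\le\gamma W_k(y_k).$$
Optimal trajectories therefore exist. All of them satisfy $E_k\le1$, and so $\phi'(E_k)\in[1/4,1]$, for $k\ge1$.

*Size.* Differentiating the cost in $w_k$, for $k\ge1$, gives
$$sw_k=-\sum_{l\ge1}\gamma^l\,\frac{\phi'(E_{k+l})}{\phi'(E_k)}\,Y_{k,l}^\top\,y_{k+l},\qquad Y_{k,l}=\frac{\partial y_{k+l}}{\partial w_k}.\tag{19}$$
The matrix $Y_{k,l}$ is a product of $l-1$ factors $I+h\partial_y\psi$ and one factor $h\partial_w\psi$. Thus $\|Y_{k,l}\|\le Ch\vartheta^l$. Since $1-\gamma\vartheta\ge c\epsilon$, we get $s\|w\|_\infty\le C(h/\epsilon)\|y\|_\infty$. For large $s$, comparing with the zero trajectory in (18) gives $\|y\|_\infty+s\|w\|_\infty\le C$.

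*Sensitivity.* For two optimal trajectories, put $d=\|\Delta y\|_\infty+\|\Delta w\|_\infty$. The size bounds give $|\Delta E_k|\le Cd$. Changing one factor at a time gives $\|\Delta Y_{k,l}\|\le Ch(1+hl)\vartheta^ld$. Subtracting the two instances of (19),
$$s\|\Delta w\|_\infty\le Cd\sum_{l\ge1}h(1+hl)(\gamma\vartheta)^l\le C(h/\epsilon)d.$$
By (18), for large $s$ this implies $s\|\Delta w\|_\infty\le C(h/\epsilon)|\Delta y_1|$. Uniqueness follows. Since $|\Delta y_1|\le\vartheta|\Delta y_0|+Ch|\Delta w_0|$, we also obtain
$$|\Delta y_1|^2+s|\Delta w_1|^2\le\Big(1+\frac{Ch\chi}s\Big)(\vartheta^2+Ch^2)\big(|\Delta y_0|^2+s|\Delta w_0|^2\big).$$
For large $C_r$, the product of the first two factors is at most $e^{-2\lambda h}$. ∎

*Proof of Theorem 3:* Every metric in a run certifies a policy, so both lemmas apply to it, with $\kappa$ the budget. Also $\mu\ge0$ and $g\ge\nu_0$. The nonzero eigenvalues of its optimal closed loop are those of $\bar F-\bar G\bar K$. By (10), this matrix has determinant $e^{-\mu}/\det(I+X)\in(0,1]$. This proves the first claim.

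Now let all symbols refer to $M^{(i+1)}$. Since $X\preceq I$,
$$h\alpha_{i+1}=\mu+\log\det(I+X)\ge\mu+\xi/2.\tag{20}$$
By Lemma 1, the linearized closed loop of $\pi^{(i)}$ maps into a graph over $y$. Write this graph as $\bar w=-J\bar y$ in the present coordinates. Certification gives $\|(I+J^\top J)^{1/2}[\bar F,\bar G]\|\le1$. Taking determinants,
$$\det(I+J^\top J)\det(I+DD^\top)\le e^{2\mu}.$$
Since $\mu\le C\sqrt h$, this yields $\|J\|_F^2+\|D\|_F^2\le3\mu\le1$. The moduli of the eigenvalues of $DJ$ sum to at most $\|D\|_F\|J\|_F\le1/2$. Hence
$$h\alpha_i=\mu-\log\det(I-DJ)\le\mu+2\|D\|_F\|J\|_F\le4\mu.\tag{21}$$
By (12), $\mu(\epsilon+\mu)\le Ch\epsilon g^2\le C(\kappa/\chi)\xi$. Together with (13) and (14), this gives
$$\|D\|_F^2\|J\|_F^2\le3\mu t\xi\le C\mu(\epsilon+\mu+\xi)\xi\le C\big(\kappa/\chi+\sqrt h\big)\xi^2\le\xi^2/64,$$
provided $\kappa/\chi$ and $h$ are small. Now (20) and (21) give $h(\alpha_{i+1}-\alpha_i)\ge\xi/4$.

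Equations (12) and (21) also give $1+\alpha_i\le Cg\le C\sqrt\kappa$. The lower bound on $\xi$ in (12) then proves the stated recursion. With $\delta=ch/(\epsilon\kappa)$, it implies
$$\frac1{1+\alpha_i}-\frac1{1+\alpha_{i+1}}\ge\frac\delta{1+\delta(1+\alpha_i)}\ge c\delta.$$
Summing over $i<T$ gives $T\le C/\delta$.

For the converse, take $S$ and $L^{(0)}$ from $M^c(x^*)$. Use constant metrics with blocks $(S,sI,L^{(i)})$, where $s=c\kappa\ge1$. Update by
$$L^{(i+1)}=L^{(i)}+s^{-1/2}\bar K^{(i)}S^{1/2},$$
which makes $J=0$. While $L^{(i)}$ stays in a small fixed ball around $L^{(0)}$, the condition number is at most $\kappa$, and Assumption 2 gives $q<e^{-\lambda h}$. By Lemma 1, each new metric then certifies the previous policy. By (9), each update has size at most $Ch/(s\epsilon)$. The run therefore lasts at least $c\kappa\epsilon/h$ rounds. ∎

*Proof of Theorem 4:* Lemma 1 gives $\varrho\le1$, so $\bar G\bar G^\top\preceq I-\bar F\bar F^\top$. Comparison with $w\equiv0$ gives $\bar P\preceq\sum_{k\ge0}(\bar F^k)^\top\bar F^k$. By telescoping,
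$$\operatorname{tr}X\le\sum_{k\ge0}\operatorname{tr}\big(\bar F^k(I-\bar F\bar F^\top)(\bar F^k)^\top\big)\le p.$$
Thus $\|I+X\|\le1+p\le n$.

Follow the linear greedy trajectory, on which $\bar w_k=0$ for $k\ge1$. Let $\hat E_k$ be its stage costs and $\hat V^g$ its total cost. Summing (8) along it gives
$$\hat V^g-\hat V=\sum_{k\ge1}\gamma^k|\bar K\bar y_k|_{I+X}^2\le n\sum_{k\ge1}\gamma^k|\bar K\bar y_k|^2.\tag{22}$$
Applying $\varrho\le1$ at the greedy state at time $k-1$ gives $\hat E_k+|\bar K\bar y_k|^2\le\hat E_{k-1}$. Hence (22) is at most $\gamma n\hat E_0$.

The relative bound is trivial if $ah\sqrt\kappa\ge1/2$. Otherwise, $\|F-I\|\le ah\sqrt\kappa$ and $\varrho\le1$ give
$$\|\bar K\|^2\le(\det F)^{-2}-1\le Ch\sqrt\kappa.$$
So (22) is also at most $Ch\sqrt\kappa\,\hat V^g$.

It remains to return to the nonlinear system. A nonlinear greedy step does at least as well as the linear feedback $w^+=0$. Near $x^*$ it therefore does not increase $E$, and it has $w^+=o(|e|)$. Dominated convergence gives $V^g=\hat V^g+o(|e|^2)$, and Lemma 1 gives the corresponding expansion of $V^\star$. These errors are absorbed by using $\gamma<1$ in the first bound and enlarging $C$ in the second. ∎

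*Proof of Proposition 1:* Here $F=1-hL$ and $\bar G^2=h^2\zeta$, where $\zeta=S/N$. The condition number $\kappa_0\le\kappa$ of $M(0)$ satisfies
$$\kappa_0+2+1/\kappa_0=(\zeta+1+L^2)^2/\zeta.\tag{23}$$
With $t=1/\bar Q$, equations (9)–(11) become
$$\bar K=\frac{\bar G}{Ft},\qquad\gamma F^2(1+t)(1-\bar K^2t)=1,\qquad\varrho^2=(F^2+\bar G^2)(1+\bar K^2).$$
If $L>0$ and $hL,\bar G,\bar K\to0$, then $\bar K^2t=\bar K\bar G/F\to0$. The middle equation then gives
$$t=(2L+\rho)h(1+o(1)),\qquad\zeta=(2L+\rho)^2\bar K^2(1+o(1)).\tag{24}$$

For the upper bound, fix $L>\lambda$ and take a constant metric with $\zeta=\eta h$, where $0<\eta<2(L-\lambda)(2L+\rho)^2$. Since $t\ge1-\gamma$, we have $\bar K^2=O(h)$. By (24), $\varrho<e^{-\lambda h}$ for small $h$, so the metric is self-certifying. By (23), $h\kappa\to(1+L^2)^2/\eta$. Now optimize over $\eta$ and $L$.

For the lower bound, it suffices to consider self-certifying metrics with $\kappa=O(1/h)$. Then $L=O(h^{-1/2})$. The inequality $\varrho\le e^{-\lambda h}$ gives
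$$L\ge\lambda-O(h),\qquad\bar G^2=O(hL),\qquad\bar K^2\le2h(L-\lambda)+o(hL).$$
The function $L(2L+\rho)^2/(1+L^2)^2$ is bounded, so (23) and (24) yield
$$\frac1{h(\kappa+3)}\le\frac\zeta{h(1+L^2)^2}\le\max_{L>\lambda}\frac{2(L-\lambda)(2L+\rho)^2}{(1+L^2)^2}+o(1).$$
This matches the upper bound. ∎
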